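# Mean-field Approximation of Opinion Dynamics under Limited Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Friedkin–Johnsen model, every agent repeatedly averages an intrinsic opinion with the opinions of its neighbors, giving the neighbors weight at most $\bar\alpha<1$. On an Erdős–Rényi graph with $np\gg\log n$, the expected stable opinion is known to approach the stable opinion of the mean-field dynamics in the $\ell_\infty$-norm. We study how much edge independence this approximation needs.

Suppose the edges are only $k$-wise independent, for a fixed $k\ge2$. Consider the worst error over all such graph distributions, all weights and all intrinsic opinions. We prove that it converges to exactly $\bar\alpha^k$ when $1\ll np\ll n^{4/(5k)}$, and to zero when $np\gg n^{1/(2\lfloor k/2\rfloor)}$. For $k\in\{2,4,6,10\}$ we close the gap: the limit drops from $\bar\alpha^k$ to zero at $np=n^{1/k}$. The same holds for every even $k$ for which regular bipartite graphs of girth greater than $k$ attain the Moore bound up to a constant factor. The results hold for both directed and undirected graphs.

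## 1 Introduction

Predicting the opinions of a population requires a model of who listens to whom, and this network is rarely known. A standard response is to describe it by a random graph and to compute with the averaged network. We examine this practice for the dynamics of Friedkin and Johnsen [11] and of Ghaderi and Srikant [12],
$$x(G,t+1)=H(G)x(G,t)+Bx(0),$$
where $H(G)$ records the weights that agents give to their neighbors and $B$ records their stubbornness.

A decision-maker facing an uncertain network needs the expected stable opinion $\mathbf E(x(G,\infty))$. A much cheaper quantity is the stable opinion $\bar x(\infty)$ of the mean-field dynamics, in which $H(G)$ is replaced by its expectation. Gutiérrez-Ramírez, Salas and Verdugo [13] proved that
$$\|\mathbf E(x(G,\infty))-\bar x(\infty)\|_\infty\to0$$
on Erdős–Rényi graphs with $np\gg\log n$, provided that no agent gives its neighbors weight more than $\bar\alpha<1$. They also proposed extending the result to models with weaker independence.

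A basic weakening is $k$-wise independence, where any $k$ potential edges behave as in the Erdős–Rényi model. It describes a decision-maker who trusts only low-order statistics of the network. It also describes a simulation that generates a large network from a short seed [1]. The question behind this work is: *How much edge independence does the mean-field approximation need, and how wrong can it be without it?*

### 1.1 Our Contribution and Results

Let $\mathrm{Gap}_k(n,p)$ be the largest $\ell_\infty$-error of the mean-field approximation over all $k$-wise independent graphs with edge probability $p$, all weights bounded by $\bar\alpha$, and all intrinsic opinions in $[0,1]$. Throughout, $k\geq 2$ and $\bar\alpha\in(0,1)$ are fixed.

Our main result is a lower bound that is exact, including the constant. We show that
$$\mathrm{Gap}_k(n,p)\to\bar\alpha^k\qquad\text{when } 1\ll np\ll n^{4/(5k)}$$
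(Theorem 3.1). Thus, when $np$ is polylogarithmic, the theorem of [13] fails under every fixed amount of independence, and each additional degree of independence divides the limiting error by exactly $1/\bar\alpha$.

In the other direction, the error vanishes when $np\gg n^{1/(2\lfloor k/2\rfloor)}$ (Theorem 3.2). For $k\in\{2,4,6,10\}$ our lower bound reaches this density, so $np=n^{1/k}$ is the threshold (Corollary 3.3). For the other even $k$, we reduce the same statement to the regular form of the Erdős girth conjecture. We also determine, in the range of the lower bound, the first power of $H$ for which the matrix approximation of [13] fails (Theorem 3.4).

The lower bound rests on a general planting theorem (Theorem 5.2). It gives conditions under which a small random graph of large girth can be imitated, around a prescribed agent, by an exactly $k$-wise independent graph. We apply it to a graph in which the neighborhood of one agent looks typical for $k-1$ steps and then leads to a small minority. The resulting distribution is obtained by linear programming duality, and we do not give an efficient sampler for it.

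### 1.2 Related Work

The closest work is [13]. Other approximation results for opinion dynamics on random graphs are due to Xing and Johansson [19], Wang, Xing and Johansson [18], and Andreou and Olvera-Cravioto [2]. Avrachenkov et al. [4] treat PageRank. In these works the edges are independent, possibly after conditioning on node attributes. We know of no earlier result on the mean-field error under limited independence.

Alon and Nussboim [1] initiated the systematic study of $k$-wise independent random graphs. They show that all degrees concentrate when $np\gg n^{1/\lfloor k/2\rfloor}$. Our positive result needs only the square root of that expected degree. Doron, Murtagh, Vadhan and Zuckerman [10] used graphs of large girth to prove lower bounds for bounded-independence sparsification. Their distribution lives on the edges of a fixed graph of large girth, whereas ours must be $k$-wise independent on all pairs of nodes.

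We borrow several techniques. The duality between limited independence and sandwiching polynomials appears in Bazzi [6] and in Benjamini, Gurel-Gurevich and Peled [8]. O'Donnell and Zhao [17] combined duality with hypercontractivity on the uniform cube. We adapt their idea to sparse graphs through the signed subgraph counts of Janson [14]. We also use the Mayer cluster expansion, the common cover construction of Angluin and Gardiner [3], and rounding in the style of Beck and Fiala [7]. The moment computation in Lemma 6.3 resembles those used to analyze message passing [5].

## 2 Notation and Preliminaries on Graphs

We write $[n]=\{1,\dots,n\}$ and $(D)_j=D(D-1)\cdots(D-j+1)$. The average of the entries of $z\in\mathbb R^n$ is $\langle z\rangle$, and $\|M\|_*=\max_i\sum_j|M_{ij}|$. Limits are taken as $n\to\infty$, and $f\ll g$ means $f=o(g)$. We always set $d=np$. Implicit constants may depend on $k$ and on other fixed parameters, but not on $n$ or $p$.

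**Graphs notation.** For a simple graph or loopless directed graph $G$ on $[n]$, let $A$ be its adjacency matrix. We write $\deg(i)$ for the out-degree and $\deg^-(i)$ for the in-degree, which agree in the undirected case. The random walk matrix $W=W(G)$ has $W_{ij}=A_{ij}/\deg(i)$ if $\deg(i)>0$, and $W_{ij}=1_{\{i=j\}}$ otherwise. The matrix with all entries $1/n$ is $\bar W$.

The *girth* of a graph is the length of its shortest cycle. A homomorphism from a tree with at most $k$ edges to a graph of girth greater than $k$ is injective whenever it sends adjacent edges to distinct edges.

### 2.1 Random Graphs Model

Let $\mathbb G(n,p)$ be the Erdős–Rényi model. Let $\mathbb G_k(n,p)$ be the family of all laws on undirected graphs on $[n]$ under which any $k$ edge indicators are independent Bernoulli variables of mean $p$. The family $\mathbb D_k(n,p)$ of laws on directed graphs is defined in the same way. Both families shrink as $k$ grows.

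### 2.2 Graphs of Large Girth

**Definition 2.1.** A number $\theta\ge k/2$ is *admissible* for $k$ if, for every integer $D\geq 1$, there is a $D$-regular bipartite graph of girth greater than $k$ with $O(D^\theta)$ nodes.

For even $k$, admissibility of $k/2$ says that the Moore bound is tight up to a constant factor. This is the regular form of the Erdős girth conjecture.

**Proposition 2.2.** *The exponent $3k/4$ is admissible for every $k\ge2$. The exponent $k/2$ is admissible for $k\in\{2,4,6,10\}$.*

*Proof.* Deleting perfect matchings lowers the degree of a regular bipartite graph. So it suffices to have one graph of degree $q$ or $q+1$ for each prime power $q$.

Complete bipartite graphs, and the incidence graphs of projective planes, generalized quadrangles and generalized hexagons [9], have girth $4,6,8,12$ and order $O(q),O(q^2),O(q^3),O(q^5)$, respectively.

For odd $r\ge3$, Lazebnik, Ustimenko and Woldar [15] construct $q$-regular bipartite graphs of girth at least $r+5$ and order at most $2q^{r-\lfloor(r+2)/4\rfloor+1}$. For even $k\ge6$, take $r=k-3$. For odd $k$, use the graphs for $k-1$, which have no odd cycles. ∎

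A *cover* of a multigraph $\Sigma$ is a graph with a homomorphism onto $\Sigma$ that is bijective on the edges at each node.

**Lemma 2.3.** *Let $\theta$ be admissible. Every bipartite multigraph $\Sigma$ with $O(1)$ nodes and maximum degree $O(d)$ has a simple cover of girth greater than $k$ whose fibers all have the same size $O(d^\theta)$.*

*Proof.* Let $D$ be the maximum degree of $\Sigma$, and take a $D$-regular graph $\Sigma'$ as in Definition 2.1. By König's theorem, both have proper edge colorings with $D$ colors. Form the graph whose nodes are pairs of nodes of $\Sigma$ and $\Sigma'$ on corresponding sides, and whose edges are pairs of edges of the same color.

The projection to $\Sigma$ is a covering. The projection to $\Sigma'$ is injective on the edges at each node. It therefore sends a cycle to a closed non-backtracking walk of the same length, and this length must exceed $k$. ∎

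## 3 Opinion Dynamics and Main Results

Each agent $i\in[n]$ has an intrinsic opinion $x_i(0)\in[0,1]$ and a *condescendence* $\alpha_i\in[0,\bar\alpha]$, where $\bar\alpha\in(0,1)$ is fixed. As in [13], put
$$H(G)=\mathrm{diag}(\alpha)W(G),\qquad B=I-\mathrm{diag}(\alpha).$$
Since $\|H(G)\|_*\le\bar\alpha$, the dynamics converge to the stable opinion
$$x(G,\infty)=(I-H(G))^{-1}Bx(0)=\sum_{t\ge0}H(G)^tBx(0)\in[0,1]^n .$$

### 3.1 Mean-Field Dynamics

For a random graph $G$, the mean-field stable opinion is $\bar x(\infty)=(I-\mathbf E(H(G)))^{-1}Bx(0)$. We define
$$\mathrm{Gap}_k(n,p)=\sup\ \|\mathbf E(x(G,\infty))-\bar x(\infty)\|_\infty .$$
The supremum is over $\alpha\in[0,\bar\alpha]^n$, over $x(0)\in[0,1]^n$, and over the laws of $G$ in $\mathbb G_k(n,p)$ (the undirected model) or in $\mathbb D_k(n,p)$ (the directed model).

### 3.2 Formal Statement of Our Results

All statements in this subsection hold in both models.

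**Theorem 3.1.** *Fix $k\ge2$ and an admissible exponent $\theta$. If $1\ll np\ll n^{1/(\theta+k/2)}$, then*
$$\lim_{n\to\infty}\mathrm{Gap}_k(n,p)=\bar\alpha^k .$$
*In particular, this holds for every $k\ge 2$ when $1\ll np\ll n^{4/(5k)}$.*

**Theorem 3.2.** *Fix $k\ge2$. If $np\to\infty$, then $\limsup_n\mathrm{Gap}_k(n,p)\le\bar\alpha^k$. If $np\gg n^{1/(2\lfloor k/2\rfloor)}$, then $\mathrm{Gap}_k(n,p)\to0$.*

The next corollary follows from these two theorems, Proposition 2.2, and the monotonicity of $\mathrm{Gap}_k$ in $k$.

**Corollary 3.3.**

(a) *Let $k\in\{2,4,6,10\}$, or let $k$ be any even number for which $k/2$ is admissible. Then*
$$\mathrm{Gap}_k(n,p)\to\begin{cases}\bar\alpha^k&\text{if }1\ll np\ll n^{1/k},\\ 0&\text{if }np\gg n^{1/k}.\end{cases}$$

(b) *Suppose that $np\to\infty$ and $np=n^{o(1)}$. Then $\mathrm{Gap}_{k(n)}(n,p)\to0$ if and only if $k(n)\to\infty$.*

The analysis in [13] proceeds by showing that $\|\mathbf E(H^t)-\mathbf E(H)^t\|_*\to0$ for every fixed $t$. Under $k$-wise independence, the first failure occurs at $t=k$, and it is as large as the trivial bound allows.

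**Theorem 3.4.** *Under the assumptions of Theorem 3.1, the supremum of $\|\mathbf E(H^t)-\mathbf E(H)^t\|_*$ over all $k$-wise independent laws and all $\alpha\in[0,\bar\alpha]^n$ tends to $0$ for $t<k$, and to $2\bar\alpha^k$ for $t=k$.*

Section 4 proves the upper bounds. Sections 5 and 6 prove the lower bounds for undirected graphs, and Section 7 transfers them to directed graphs.

## 4 Mean-Field Approximation under Limited Independence

This section treats both models. Put $m=\lfloor k/2\rfloor$. Absolute values of vectors are taken entrywise.

**Lemma 4.1.** *Fix $k\ge2$ and $t\ge0$, and let $d\to\infty$. Suppose that $t\le k-2$ or that $d^{2m}\gg n$. Then*
$$\mathbf E\big((W^t|Wz-\bar Wz|)_i\big)\to0,$$
*uniformly over $k$-wise independent laws, nodes $i$, and vectors $z\in[0,1]^n$.*

*Proof.* Fix $\varepsilon\in(0,1/2)$. Call a node $v$ *good* if
$$|\deg(v)-d|\le\varepsilon d,\qquad \Big|\sum_uA_{vu}z_u-d\langle z\rangle\Big|\le\varepsilon d,\qquad \deg^-(v)\le2d,$$
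and *bad* otherwise. At a good node, $|(Wz)_v-\langle z\rangle|\le4\varepsilon$. Let $X_0=i,X_1,\dots$ be the random walk with matrix $W$, and let $\tau$ be its first visit to a bad node. The expectation in the statement is at most $4\varepsilon+\mathbf P(\tau\le t)$. It thus suffices to show that $\mathbf P(\tau=j)\to0$ for each $j\le t$.

*Suppose first that $j\le k-2$.* Each step from a good node has probability at most $2/d$. Hence $\mathbf P(\tau=j)$ is at most $(2/d)^j$ times the expected number of walks of length $j$ from $i$ to a bad node.

There are $O(n^e)$ potential walks with $e$ distinct edges, and each is present with probability $p^e$. Given its presence, the other indicators are pairwise independent. By Chebyshev's inequality, its endpoint is then bad with probability $O(1/d)$. Summing over $e\le j$ gives $\mathbf P(\tau=j)=O(1/d)$.

*Suppose now that $j\ge m$ and $d^{2m}\gg n$.* Since $m-1\le k-2$, this covers the remaining cases. Let $\pi_j(v)=\mathbf P(X_j=v,\ \tau\ge j\mid G)$.

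The quantity $\sum_v\pi_m(v)^2$ is at most $(2/d)^{2m}$ times the number of pairs of walks of length $m$ from $i$ with a common endpoint. Such a pair involves at most $k$ indicators. Ignoring orientations, it forms a closed walk of length $2m$. If this walk spans a tree, it has at most $m$ distinct edges. Otherwise it has $e\le2m$ distinct edges and at most $e-1$ nodes other than $i$. The expected number of pairs is therefore $O(d^m+d^{2m}/n)$, and
$$\mathbf E\sum_v\pi_m(v)^2=O(d^{-m}+1/n).$$

Set $\omega_v=1+2\deg^-(v)/d$ and $Q_j=\sum_v\pi_j(v)^2/\omega_v$. By the Cauchy–Schwarz inequality,
$$\pi_{j+1}(v)^2\le\omega_v\sum_{u\text{ good}}\pi_j(u)^2W_{uv}.$$
Good nodes have $\omega_u\le5$, so $Q_{j+1}\le5Q_j$. Thus $\mathbf E(Q_j)=O(d^{-m}+1/n)$.

Each of the three sums in the definition of a good node has centered $2m$-th moment $O(d^m)$, because this moment is the same as under full independence. It follows that $\mathbf E(\omega_v1_{\{v\text{ bad}\}})=O(d^{-m})$. A further application of Cauchy–Schwarz gives
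$$\mathbf P(\tau=j)=\mathbf E\sum_{v\text{ bad}}\pi_j(v)\le\Big(\mathbf E(Q_j)\,\mathbf E\sum_{v\text{ bad}}\omega_v\Big)^{1/2}=O\Big(\sqrt{nd^{-2m}+d^{-m}}\Big)\to0. \qquad ∎$$

*Proof of Theorem 3.2.* Let $\bar H=\mathrm{diag}(\alpha)\bar W$ and $y=(I-\bar H)^{-1}Bx(0)\in[0,1]^n$. Lemma 4.1 with $t=0$ gives $\|\mathbf E(H)-\bar H\|_*\to0$. Consequently,
$$\|\bar x(\infty)-y\|_\infty\le\frac{\|\mathbf E(H)-\bar H\|_*}{1-\bar\alpha}\to0. \tag{4.1}$$

Write $x=x(G,\infty)$. From $x-y=\mathrm{diag}(\alpha)(Wx-\bar Wy)$ we get $\|x-y\|_\infty\le\bar\alpha$. We also have $x-y=H(x-y)+(H-\bar H)y$. Iterating this identity $L$ times,
$$|x_i-y_i|\le\sum_{t<L}\bar\alpha^{t+1}(W^t|Wy-\bar Wy|)_i+\bar\alpha^{L+1}.$$
Take expectations and apply Lemma 4.1. The choice $L=k-1$ proves the first claim. When $d^{2m}\gg n$, every fixed $L$ is allowed, which proves the second. ∎

The case $t<k$ of Theorem 3.4 follows in the same way. For $z\in[0,1]^n$, apply Lemma 4.1 to each term of
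$$H^tz-\bar H^tz=\sum_{j<t}H^j(H-\bar H)\bar H^{t-1-j}z,$$
and use $\|\mathbf E(H)-\bar H\|_*\to0$.

## 5 Planting a Component in a $k$-wise Independent Graph

Fix a rational $\gamma\in(0,1/4)$, and put $\gamma_1=\gamma$ and $\gamma_0=1-\gamma$. Choose a node $o\in[n]$, the *root*. Split the other nodes into color classes $V_0,V_1$ with $|V_c|=\gamma_cn+O(1)$. A *symmetry* is a permutation of $[n]$ that preserves the root and the colors.

A *pattern* is a graph $F$ with at most $k$ edges and $2k$ nodes, in which at most one node is marked as the root and the others are colored $0$ or $1$. It is *free* if it has no root. We write $e(F)$ for its number of edges, $v(F)$ for its number of colored nodes, and $\gamma(F)$ for the product of $\gamma_c$ over its colored nodes. Define
$$\mathrm{emb}(F,G)=\sum_\varphi\prod_{ij\in E(F)}A_{\varphi(i)\varphi(j)},\qquad S_F(G)=\sum_\varphi\prod_{ij\in E(F)}(A_{\varphi(i)\varphi(j)}-p),$$
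where $\varphi$ ranges over the injective maps that preserve colors and the root.

A pattern is *sparse* if each component is a free tree, a rooted tree, or a free unicyclic graph. Equivalently, each of its subgraphs $F'$ has $e(F')\le v(F')$. For sparse $F$, the number $\chi(F)=v(F)-e(F)$ counts the components that are free trees. We set
$$\mu_F=n^{v(F)}p^{e(F)}=n^{\chi(F)}d^{e(F)}.$$

**Definition 5.1.** A *gadget* of size $N$ and core size $s$ is a random graph $\Gamma$ on a fixed set, consisting of the root and $\gamma_cN$ nodes of each color $c$, with the following properties.

- **(G1)** It is a subgraph of a fixed *host* of girth greater than $k$ and maximum degree $O(d)$.
- **(G2)** Pairwise node-disjoint subgraphs of the host appear in $\Gamma$ independently.
- **(G3)** It is deterministic outside a union of components of the host with at most $s$ nodes in total.
- **(G4)** For every tree pattern $T$, the expectation of $\mathrm{emb}(T,\Gamma)$ equals $\gamma(T)d^{e(T)}$ if $T$ is rooted, and $N\gamma(T)d^{e(T)}$ if $T$ is free.

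**Theorem 5.2.** *Suppose that $d\ge1$, and let $\Gamma$ be a gadget such that $d^k$, $N$ and $sd^{k/2}$ are all $o(n)$. Let $\psi$ be a $[0,1]$-valued function of graphs on $[n]$ that is invariant under symmetries and depends only on the component of the root. Then some law in $\mathbb G_k(n,p)$ satisfies*
$$\mathbf E(\psi(G))\ge\mathbf E(\psi(\Gamma))-o(1).$$

We keep these assumptions for the rest of the section. The proof needs two lemmas. Let $\mathcal S$ be the span of the functions $\mathrm{emb}(F,\cdot)$ with $F$ sparse, including the constants. Let $\mathcal A$ be the set of graphs that contain no copy of a non-sparse pattern.

**Lemma 5.3.** *Let $G\sim\mathbb G(n,p)$. Every $h\in\mathcal S$ can be written as $\sum_Fc_FS_F$, where $F$ ranges over the isomorphism classes of sparse patterns without isolated nodes. Uniformly in $h$,*
$$\max_F|c_F|\sqrt{\mu_F}=O(\mathbf E|h|),\qquad \mathbf E(|h|1_{\mathcal A^c})=o(\mathbf E|h|).$$
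*In particular, for large $n$, every $h\in\mathcal S$ that is nonnegative on $\mathcal A$ has $\mathbf E(h)\ge0$.*

*Proof.* Substituting $A=(A-p)+p$ gives the expansion, since subgraphs of sparse patterns are sparse. The functions $S_F$ are orthogonal, and $\mathbf E(S_F^2)=\Theta(\mu_F)$.

We claim that $\mathbf E(S_F^4)=O(\mu_F^2)$. Four copies $F_1,\dots,F_4$ of $F$ contribute only if each edge of their union $U$ is covered at least twice. Then each node is also covered at least twice. Each way of overlapping contributes $O(n^{v(U)}p^{e(U)})$.

Let $F_j'\subseteq F_j$ consist of the nodes and edges that are covered at least twice by $F_1,\dots,F_{j-1}$. An element covered $t\ge2$ times lies in exactly $t-2$ of the $F_j'$. Hence
$$\mu_F^4=\big(n^{v(U)}p^{e(U)}\big)^2\prod_j\mu_{F'_j}.$$
Each $F'_j$ is sparse, so $\mu_{F'_j}\ge1$. The claim follows.

There are boundedly many patterns, so $\|h\|_4=O(\|h\|_2)$. Hölder's inequality then gives $\|h\|_2=O(\|h\|_1)$, which proves the first bound.

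A non-sparse pattern has a subgraph with more edges than colored nodes, so $\mathbf P(\mathcal A^c)=O(d^k/n)=o(1)$. The second bound follows by Cauchy–Schwarz. Finally, if $h\ge0$ on $\mathcal A$, then $\mathbf E(h)\ge\mathbf E|h|-2\mathbf E(|h|1_{\mathcal A^c})\ge0$. ∎

Let $G'$ be an Erdős–Rényi graph on the nodes outside $\Gamma$, independent of $\Gamma$, with edge probability $d/(n-N)$. Lemma 5.3 also holds for $G'$ and free patterns, with the same proof.

**Lemma 5.4.** *For every nonempty sparse pattern $F$ without isolated nodes,*
$$\mathbf E(S_F(\Gamma\sqcup G'))=o(\sqrt{\mu_F}).$$

*Proof.* **Step 1: a cluster expansion.** Consider any random graph in which node-disjoint subgraphs appear independently. Let $K$ be a pattern with components $K_1,\dots,K_r$. Let $\varphi_i$ range over the injective maps of $K_i$ that preserve colors and the root, and let $P(\varphi_i)$ be the probability that $\varphi_i$ is an embedding. Define
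$$\kappa(K)=\sum_{\varphi_1,\dots,\varphi_r}U(\varphi_1,\dots,\varphi_r)\prod_iP(\varphi_i).$$
Here $U$ is the sum of $(-1)^{|E|}$ over the connected graphs $([r],E)$ such that the images of $\varphi_i$ and $\varphi_j$ meet for all $ij\in E$.

Write disjointness of the images as $\prod_{i<j}(1-1_{\{\varphi_i\text{ meets }\varphi_j\}})$ and expand. This gives
$$\mathbf E(\mathrm{emb}(K))=\sum_\Pi\prod_{K'\in\Pi}\kappa(K'),$$
where $\Pi$ ranges over the partitions of the set of components of $K$.

Let $\kappa_0,\kappa_\Gamma,\kappa'$ be the functions associated with $\mathbb G(n,p)$, $\Gamma$ and $G'$. The one associated with $\Gamma\sqcup G'$ is $\kappa_\Gamma+\kappa'$. Put
$$\Delta=\kappa_\Gamma+\kappa'-\kappa_0,\qquad \delta(K)=\sum_\Pi\prod_{K'\in\Pi}\Delta(K').$$
Then, for $G\sim\mathbb G(n,p)$,
$$\mathbf E(\mathrm{emb}(K,\Gamma\sqcup G'))=\sum_{K=F_1\sqcup F_2}\delta(F_1)\,\mathbf E(\mathrm{emb}(F_2,G)), \tag{5.1}$$
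where the sum is over all ways of splitting the components of $K$.

**Step 2: estimating $\Delta$.** Let $K$ be sparse with $r$ components. Write $e=e(K)$, $\chi=\chi(K)$ and $u=r-\chi$.

If $K$ consists of two free trees, a *gluing* is a color-preserving isomorphism from a subtree $J$ of the first onto a subtree of the second. For such $K$, define
$$\Delta^*(K)=-N\gamma(K)d^e\sum_{J:\,e(J)\ge1}\gamma(J)^{-1}d^{-e(J)},$$
where the sum is over gluings. For all other $K$, set $\Delta^*(K)=0$. We claim that
$$\Delta(K)=\Delta^*(K)+o(n^{\chi/2}d^{e-k/2}). \tag{5.2}$$

In the Erdős–Rényi model, $\sum U$ is a polynomial in $|V_0|,|V_1|$ of degree at most $v(K)-r+1$, because a connected overlap identifies at least $r-1$ nodes. Hence, for a constant $a_K$,
$$\kappa_0(K)=d^e\big(a_Kn^{1-u}+O(n^{-u})\big).$$
If $K$ is free, the same formula holds for $\kappa'$ with $n-N$ in place of $n$. If $K$ is rooted, then $\kappa'(K)=0$. For connected $K$ we have $a_K=\gamma(K)$.

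By (G1), $\kappa_\Gamma(K)$ is zero if $K$ has a cycle, is $O(d^e)$ if $K$ is rooted, and is $O(Nd^e)$ otherwise. Since $d^k=o(n)$, the following estimates prove (5.2) except when $K$ consists of two free trees.

- If $\chi=0$ and $r\ge2$, then $K$ has a cycle, and all three terms of $\Delta$ are $O(d^e/n)$.
- If $\chi=0$ and $r=1$, the leading terms cancel, using (G4) when $K$ is rooted. So $\Delta=O(d^e/n)$.
- If $\chi\ge1$ and $u\ge1$, all three terms are $O(d^e)$.
- If $\chi=1$ and $u=0$, the leading terms cancel by (G4). So $\Delta=O(d^e)$.
- If $\chi\ge3$ and $u=0$, then $\Delta=O(nd^e)$.

Now let $K$ consist of two free trees. Then $-\kappa_\Gamma(K)$ is the sum of $P(\varphi_1)P(\varphi_2)$ over pairs whose images meet. By (G3), replacing this product by the probability that both maps are embeddings changes the sum by $O(sd^e)$. By (G1), the union of the two images is a tree, obtained from a unique gluing. So (G4) gives
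$$\kappa_\Gamma(K)=-N\gamma(K)d^e\sum_J\gamma(J)^{-1}d^{-e(J)}+O(sd^e),$$
where the sum is over all gluings. The gluings along a single node contribute exactly $a_KNd^e$. They cancel against $\kappa'(K)-\kappa_0(K)=-a_KNd^e+O(d^e)$. Since $sd^{k/2}=o(n)$, this proves (5.2).

**Step 3: cancellation.** We have $S_F=\sum_K(-p)^{e(F)-e(K)}\mathrm{emb}(K,\cdot)$, where $K$ ranges over the spanning subgraphs of $F$. Insert (5.1) and fix $F_1$. The sum over $F_2$ is then a multiple of $\sum(-1)^{e(F_2)}$. It vanishes unless every edge of $F$ has an endpoint in $F_1$. Therefore
$$\mathbf E(S_F(\Gamma\sqcup G'))=\gamma(F)\mu_F\sum_{F_1}(-1)^{e(F)-e(F_1)}\frac{\delta(F_1)}{\gamma(F_1)\mu_{F_1}}\,(1+O(1/n)), \tag{5.3}$$
where $F_1$ ranges over the subgraphs of $F$ whose node set meets every edge. We must show that this sum is $o(\mu_F^{-1/2})$. Terms that are $o(n^{-\chi(F)/2}d^{-k/2})$ can be discarded.

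Since $F_1$ meets every component of $F$, we have $\chi(F_1)\ge\chi(F)$. Expand $\delta(F_1)/\mu_{F_1}$ into products of factors $\Delta(K)/\mu_K$, and use (5.2). Each main term $\Delta^*(K)/\mu_K$ is $O(n^{-\chi(K)/2})$. Each error term is $o(n^{-\chi(K)/2}d^{-k/2})$. We may thus discard all products that contain an error term, all terms with $\chi(F_1)>\chi(F)$, and the $O(1/n)$ corrections.

In each remaining term, $F_1$ consists of exactly $\chi(F)$ free trees, grouped in pairs. This forces $F$ to be a free forest with $\chi(F)\ge2$, and each of its components contains exactly one tree of $F_1$. Since that tree meets every edge of the component, it is obtained by deleting some leaves.

Fix the pairing and the gluings $J$ in the definition of $\Delta^*$. Apart from its sign, the term in (5.3) equals
$$(N/n^2)^{\chi(F)/2}\prod_J\gamma(J)^{-1}d^{-e(J)},$$
whichever leaves are deleted. Any set of leaves outside the glued subtrees may be deleted, and each deletion flips the sign. So these terms cancel unless the glued subtrees contain all the leaves, that is, unless they are the whole components.

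In that case $\sum_Je(J)=e(F)/2$. What survives is $O\big((N/n)^{\chi(F)/2}\mu_F^{-1/2}\big)=o(\mu_F^{-1/2})$. ∎

*Proof of Theorem 5.2.* Write $\mathbf E_p$ for expectation under $\mathbb G(n,p)$. A law lies in $\mathbb G_k(n,p)$ exactly when it agrees with $\mathbf E_p$ on all polynomials of degree at most $k$ in the edge indicators. By linear programming duality, the maximum of $\mathbf E(\psi(G))$ over $\mathbb G_k(n,p)$ equals
$$\min\{\mathbf E_p(f):\ \deg f\le k,\ f\ge\psi\}.$$
Take a minimizer $f$ and average it over symmetries. Then $f\ge0$, $\mathbf E_p(f)\le1$, and $f$ is a linear combination of the functions $\mathrm{emb}(F,\cdot)$.

Delete the terms with non-sparse $F$. The result is a function $g=\sum_Fc_FS_F\in\mathcal S$ that agrees with $f$ on $\mathcal A$. Lemma 5.3 gives $\mathbf E_p|g|\le\mathbf E_p(f)+o(\mathbf E_p|g|)$. Hence
$$\mathbf E_p(g)\le\mathbf E_p(f)+o(1),\qquad \max_F|c_F|\sqrt{\mu_F}=O(1).$$
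By Lemma 5.4, it follows that $\mathbf E(g(\Gamma\sqcup G'))=\mathbf E_p(g)+o(1)$.

Now consider
$$h(G')=\mathbf E(g(\Gamma\sqcup G')\mid G')-\mathbf E(\psi(\Gamma)).$$
This is a linear combination of counts of sparse free patterns in $G'$. If $G'$ contains no non-sparse pattern, then $\Gamma\sqcup G'\in\mathcal A$ by (G1), and so $h(G')\ge0$. Lemma 5.3, applied to $G'$, gives $\mathbf E(h(G'))\ge0$. Altogether,
$$\mathbf E(\psi(\Gamma))\le\mathbf E(g(\Gamma\sqcup G'))\le\mathbf E_p(f)+o(1). \qquad ∎$$

## 6 Construction of the Lower Bound

Fix an admissible exponent $\theta$ and let $d\to\infty$. Let $\psi(G)$ be the probability that the random walk from the root satisfies
$$X_1,\dots,X_{k-1}\in V_0\quad\text{and}\quad X_k\in V_1.$$
In the mean-field model this probability is at most about $\gamma$. We build a gadget in which it is close to one. The first part of the gadget steers the walk and has the correct rooted tree counts. The second part repairs the free tree counts.

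### 6.1 The Component of the Root

**Lemma 6.1.** *For every large integer $D$, there is a random variable $Y$ with $|Y-1|=O(D^{-1/2})$ and $\mathbf E(Y^j)=D^j/(D)_j$ for $0\le j\le k$.*

*Proof.* If $Z$ has the Gamma distribution with shape $D+1$ and scale one, then $D/Z$ has the required moments. The variable $\sqrt D(D/Z-1)$ converges to a standard Gaussian and is bounded in every $L^j$ as $D\to\infty$. So its moments converge.

Fix the $k+1$ nodes of the Gauss–Hermite quadrature rule. Solve the Vandermonde system for weights on these nodes that reproduce the moments of order $0,\dots,k$ of $\sqrt D(D/Z-1)$. The solution converges to the Gauss–Hermite weights, which are positive. For large $D$ it is therefore a probability distribution, which we take as the law of $\sqrt D(Y-1)$. ∎

**Lemma 6.2.** *For large $d$, there is a random rooted colored graph $\Gamma_1$ with $O(d^\theta)$ nodes that satisfies (G1), (G2), and (G4) for rooted trees, and has $\mathbf E(\psi(\Gamma_1))\ge1-3k\gamma$.*

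*Proof.* **The host.** Choose $D\in[d/\gamma,2d/\gamma]$ such that the numbers $D_c=\gamma_cD$ are integers. Put $q=d/D$ and $h=\lceil4/\gamma^3\rceil$. Build a colored tree of depth $k$ with parallel edges as follows.

- The top node has color $0$.
- A node of depth at most $k-2$ has $h$ children of each color. It has exactly $D_c$ edges to nodes of color $c$, counting those to its parent. Its edges to the children of each color are spread as evenly as possible.
- A node of depth $k-1$ has one child of each color, joined to it by $D$ edges each.

Every node of depth at most $k-1$ has at most $\lceil D/h\rceil\le\gamma^2d$ edges to its parent.

The host is a cover of this multigraph given by Lemma 2.3, with depths and colors inherited from it. Declare one node of depth $0$ to be the root. During the construction we treat the root as having color $0$.

**The random subgraph.** Give each node $v$ of depth at most $k-2$ independent weights $Y_{v,0},Y_{v,1}$, where $Y_{v,c}$ comes from Lemma 6.1 with parameter $D_c$. At depth $k-1$, set $Y_{v,c}=1$. Given the weights, keep each edge $uv$ between nodes of depth at most $k-1$ independently, with probability $qY_{u,c(v)}Y_{v,c(u)}$. Here $c(\cdot)$ denotes color.

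Let $v$ have depth $k-1$. It has some number $u_v\le\gamma^2d$ of neighbors of depth $k-2$, all of one color $c'$. Put
$$r_{v,c}=\gamma_cd-q(u_v-1)1_{\{c=c'\}}.$$
Keep each edge from $v$ to a depth-$k$ node of color $1$ independently with probability $r_{v,1}/D$. Independently, declare $v$ *active* with probability $\gamma$. If $v$ is active, keep each edge from $v$ to a depth-$k$ node of color $0$ independently with probability $r_{v,0}/(\gamma D)\le1$. If $v$ is inactive, keep none of them.

Properties (G1) and (G2) hold by construction.

**Rooted tree counts.** Embed a rooted tree pattern from the root outwards. By the girth condition, it suffices to keep adjacent edges distinct.

Consider a node of the pattern that is mapped to depth at most $k-2$ and has $j$ neighbors of color $c$. Its weight contributes the factor $\mathbf E(Y^j)=D_c^j/(D_c)_j$. Its children of color $c$ can be chosen in $(D_c-1)_{j-1}$ ways if its parent has color $c$, and in $(D_c)_j$ ways otherwise. In both cases the product is $D_c$ to the number of those children. Together with the factor $q$ for each edge, every child contributes $qD_c=\gamma_cd$. The weight of a leaf contributes the factor one.

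A non-leaf can be mapped to depth $k-1$ only if the pattern is a path with $k$ edges and the node is the last but one. By the choice of $r_{v,c}$, the expected number of continuations of color $c$ is again $\gamma_cd$. This proves (G4) for rooted trees.

**The walk.** Consider host paths $o=v_0,v_1,\dots,v_k$ such that $v_j$ has depth $j$, the nodes $v_1,\dots,v_{k-1}$ have color $0$, and $v_k$ has color $1$. There are at least $((1-2\gamma)D)^{k-1}D$ of them.

Fix one such path. Condition on the weights and on $v_{k-1}$ being inactive, an event of probability $1-\gamma$. The path is then present with probability at least $(1-o(1))q^{k-1}(1-\gamma)\gamma d/D$. Given also its presence, each of $v_0,\dots,v_{k-2}$ has expected degree at most $(1+o(1))d$, and $v_{k-1}$ has expected degree at most $(1+\gamma+o(1))\gamma d$.

The walk follows the path with probability $\prod_{j<k}1/\deg(v_j)$, which is a convex function of the degrees. Jensen's inequality and a sum over paths give
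$$\mathbf E(\psi(\Gamma_1))\ge\frac{(1-\gamma)^2(1-2\gamma)^{k-1}}{1+\gamma}-o(1)\ge1-3k\gamma. \qquad ∎$$

### 6.2 Repairing the Tree Counts

Let $\mathcal T$ be the set of isomorphism classes of free tree patterns with at least one edge. A *type set* is a finite set $\Omega$ in which a fraction $\gamma_c$ of the elements has color $c$. A *labeling* of a free forest assigns to each node $i$ a type $a_i\in\Omega$ of its own color. We write $\mathbf E_a$ for the average over labelings.

For symmetric matrices $w,\beta$ indexed by $\Omega$ and for $T\in\mathcal T$, define
$$\Phi_T(w,\beta)=\mathbf E_a\sum_{\mathcal M}\ \prod_{\{ij,ij'\}\in\mathcal M}\big(-\beta_{a_ia_j}1_{\{a_j=a_{j'}\}}\big)\prod_{ij\text{ not used by }\mathcal M}w_{a_ia_j}.$$
Here $\mathcal M$ ranges over the sets of disjoint pairs of adjacent edges of $T$. Let $\Phi=(\Phi_T)_{T\in\mathcal T}$, and let $\mathbf 1$ be the all-ones matrix.

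**Lemma 6.3.** *For a sufficiently large type set $\Omega_0$, the origin lies in the interior of the convex hull of the vectors $\Phi(w,\mathbf 1)$.*

*Proof.* Let $\omega=|\Omega_0|$. Take the entries of $w$ on and above the diagonal to be independent standard Gaussians, and write $\Phi_T=\Phi_T(w,\mathbf 1)$.

The covariance of $w_{a_ia_j}$ and $w_{a_ia_{j'}}$ is $1_{\{a_j=a_{j'}\}}$. In Wick's formula, the sum over $\mathcal M$ therefore cancels every pairing that contains a pair of adjacent edges. So $\mathbf E(\Phi_T)$ is a sum over the pairings of the edges of $T$ that have no adjacent pair. Each summand is the fraction of labelings that are *consistent*, meaning that paired edges receive the same unordered pair of types. The same description holds for $\mathbf E(\Phi_T\Phi_{T'})$, using pairings of the edges of $T\sqcup T'$.

Consider a consistent labeling for a pairing with $\ell$ pairs. Its image is a graph on the types, possibly with loops, with at most $\ell$ edges. If the image is connected, it has at most $\ell+1$ nodes. Equality forces it to be a tree in which different pairs have different images. Adjacent edges then have different images, so the labeling is injective on each tree.

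For a single tree $T$, injectivity contradicts the pairing. Hence at most $e(T)/2$ types are used.

For two trees with connected image, equality forces every pair to contain one edge of each tree, so $T\cong T'$. If the image is disconnected, the bound for a single tree applies to both, and at most $\ell$ types are used. When $T=T'$, the identity pairing has $\Theta(\omega^{e(T)+1})$ consistent labelings.

A tree $T$ has $\Theta(\omega^{e(T)+1})$ labelings in total. Thus $\Psi_T=\omega^{(e(T)+1)/2}\Phi_T$ satisfies
$$\mathbf E(\Psi_T)=O(\omega^{-1/2}),\qquad\mathbf E(\Psi_T^2)=\Theta(1),\qquad\mathbf E(\Psi_T\Psi_{T'})=O(1/\omega)\ \text{ for }T\ne T'.$$

Let $\lambda$ be a unit vector and $P=\sum_T\lambda_T\Psi_T$. This is a Gaussian polynomial of degree at most $k$, so $\|P\|_4\le3^{k/2}\|P\|_2$ by hypercontractivity [16]. Hölder's inequality gives $\mathbf E|P|\ge3^{-k}\|P\|_2$.

For large $\omega$ we therefore have $\mathbf E|P|>|\mathbf E(P)|$, uniformly in $\lambda$, and so $P$ takes both signs. No closed half-space bounded by a hyperplane through the origin contains all the vectors $\Phi(w,\mathbf 1)$. This proves the lemma. ∎

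**Lemma 6.4.** *There is a constant $\eta>0$ such that the following holds for large $d$. There is a colored graph $\Lambda$ of girth greater than $k$ and maximum degree $O(d)$, with $s'=O(d^\theta)$ nodes, a fraction $\gamma_c$ of them of color $c$. For any numbers $|\eta_T|\le\eta d^{-k/2}$, one can keep the edges of $\Lambda$ independently, with suitable probabilities, so that the resulting graph $\Lambda'$ satisfies*
$$\mathbf E(\mathrm{emb}(T,\Lambda'))=s'\gamma(T)d^{e(T)}(1+\eta_T)\qquad\text{for all }T\in\mathcal T.$$

*Proof.* **The model.** Fix $\Omega_0$ from Lemma 6.3. Let $\Omega=[R]\times\Omega_0$, viewed as $R$ blocks. Set $\beta_{ab}=1$ if $a$ and $b$ lie in the same block, and $\beta_{ab}=\beta_0\in(0,1)$ otherwise. The constants $R$ and $\beta_0$ are chosen below.

Consider the bipartite multigraph on $\Omega\times\{0,1\}$ with $D_{ab}=\lceil d/\beta_{ab}\rceil$ edges between $(a,0)$ and $(b,1)$. Let $\Lambda$ be a cover given by Lemma 2.3. Given a bounded symmetric matrix $w$, keep each edge between types $a$ and $b$ with probability
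$$\frac{d\,(1+d^{-1/2}w_{ab})}{|\Omega|\,D_{ab}},$$
which lies in $[0,1]$ for large $d$.

For a labeled free forest $F$, give each edge $ij$ an independent uniform index in $[D_{a_ia_j}]$. Say that adjacent edges $ij$ and $ij'$ *collide* if $a_j=a_{j'}$ and their indices agree. Define
$$t(F)=\mathbf E_a\Big(\mathbf P(\text{no collision})\prod_{ij\in E(F)}(1+d^{-1/2}w_{a_ia_j})\Big).$$
This quantity is multiplicative over components.

A labeling of a tree, a choice of indices, and an image for one node determine a homomorphism into $\Lambda$. It is injective exactly when there is no collision. Hence
$$\mathbf E(\mathrm{emb}(T,\Lambda'))=s'\gamma(T)d^{e(T)}t(T).$$

**The signed densities.** Put $\hat t(T)=\sum_F(-1)^{e(T)-e(F)}t(F)$, where $F$ ranges over the spanning subforests of $T$. Expand the product over edges. Expand also the indicator of no collision, as a product over pairs of adjacent edges. In $\hat t(T)$, only the terms that involve every edge of $T$ survive.

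Each factor $w$ comes with $d^{-1/2}$. Each cluster of $j\ge2$ edges linked by collisions comes with $O(d^{-(j-1)})$, and $j-1\ge j/2$ with equality only for $j=2$. So the leading terms consist of disjoint colliding pairs and a factor $w$ on each remaining edge. Uniformly for bounded $w$, we obtain
$$d^{e(T)/2}\,\hat t(T)=\Phi_T(w,\beta)+O(d^{-1/2}). \tag{6.1}$$

**Reaching a ball.** By Lemma 6.3, the convex hull there contains a simplex around a closed ball $\mathcal B$ of radius $r>0$ centered at the origin. Hence there are matrices $w^1,\dots,w^L$ on $\Omega_0$ and continuous probability weights $\lambda_l(\zeta)$ such that
$$\sum_l\lambda_l(\zeta)\Phi(w^l,\mathbf 1)=\zeta\qquad\text{for }\zeta\in\mathcal B.$$

Split $[0,1]$ into consecutive intervals of lengths $\lambda_l(\zeta)$, and consider the step function equal to $w^l$ on the $l$-th interval. Let $w(\zeta)$ be the block-diagonal matrix whose $j$-th block is the average of this function over $[(j-1)/R,j/R]$. It is continuous in $\zeta$, and all but at most $L$ of its blocks equal some $w^l$.

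If $\beta_0$ were zero, only labelings inside a single block would contribute to $\Phi_T(w(\zeta),\beta)$. We would then have
$$R^{e(T)}\Phi_T(w(\zeta),\beta)=\zeta_T+O(L/R).$$
Choose $R$ large, then $\beta_0$ small, and then $d$ large. By (6.1), the continuous map
$$\zeta\mapsto\big(R^{e(T)}d^{e(T)/2}\,\hat t(T)\big)_{T\in\mathcal T},$$
evaluated at $w=w(\zeta)$, is within $r/2$ of the identity on $\mathcal B$. By Brouwer's fixed point theorem, its image contains the ball of radius $r/2$ around the origin.

Finally, $\hat t(T)$ equals $t(T)$ plus a polynomial in the values of $t$ on smaller trees, so $\hat t$ determines $t$. The target values $t(T)=1+\eta_T$ correspond to $\hat t(T)=O(\eta d^{-k/2})$. For small $\eta$, these lie in the range just obtained. ∎

### 6.3 Completing the Gadget

**Proposition 6.5.** *If $d\to\infty$ and $d^{\theta+k/2}=o(n)$, there is a gadget $\Gamma$ with $N=O(d^{\theta+k/2})$ and $s=O(d^\theta)$ in which the component of the root is that of $\Gamma_1$.*

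*Proof.* Add isolated nodes to $\Gamma_1$ so that it has $N_1=O(d^\theta)$ colored nodes, in the proportions $\gamma_0,\gamma_1$. Then $\mathbf E(\mathrm{emb}(T,\Gamma_1))=O(d^{\theta+e(T)})$ for all $T\in\mathcal T$.

Add $Q=\lceil Cd^{\theta+k/2}/s'\rceil$ independent copies of $\Lambda'$, and put $N=N_1+Qs'$. Property (G4) for free trees requires
$$Qs'\gamma(T)d^{e(T)}\eta_T=N_1\gamma(T)d^{e(T)}-\mathbf E(\mathrm{emb}(T,\Gamma_1)).$$
For a large constant $C$, the solutions satisfy $|\eta_T|\le\eta d^{-k/2}$. So Lemma 6.4 applies, and we obtain (G1), (G2) and (G4).

To obtain (G3), suppose that more than $|\mathcal T|$ copies of $\Lambda$ contain an edge whose probability is strictly between $0$ and $1$. Choose one such edge in each of $|\mathcal T|+1$ copies. The $|\mathcal T|$ expected counts are affine functions of these $|\mathcal T|+1$ probabilities. We can therefore vary the probabilities, without changing any expected count, until one of them becomes $0$ or $1$.

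Repeating this step leaves at most $|\mathcal T|$ random copies. Together with $\Gamma_1$, they have $O(d^\theta)$ nodes. ∎

*Proof of Theorems 3.1 and 3.4 for undirected graphs.* Since $\theta\ge k/2$, the gadget of Proposition 6.5 satisfies the assumptions of Theorem 5.2. Hence some law in $\mathbb G_k(n,p)$ satisfies
$$\mathbf E(\psi(G))\ge1-3k\gamma-o(1). \tag{6.2}$$

Give the agents in $V_1$ condescendence $0$ and intrinsic opinion $1$. Give all other agents condescendence $\bar\alpha$ and intrinsic opinion $0$. Then
$$x_o(G,\infty)\ge(H^kBx(0))_o\ge\bar\alpha^k\psi(G).$$
The vector $y$ of Section 4 equals $1$ on $V_1$ and $\bar\alpha\langle y\rangle$ elsewhere, so $\langle y\rangle\le\gamma/(1-\bar\alpha)+o(1)$. By (4.1), the same bound holds for $\bar x_o(\infty)$. Therefore
$$\liminf_n\mathrm{Gap}_k(n,p)\ge\bar\alpha^k(1-3k\gamma)-\frac{\gamma}{1-\bar\alpha}.$$
Letting $\gamma\to0$ and using Theorem 3.2 proves Theorem 3.1.

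For the case $t=k$ of Theorem 3.4, take $\alpha_i=\bar\alpha$ for all $i$. Let $z$ equal $1$ on $V_1$ and $-1$ elsewhere. By (6.2),
$$(\mathbf E(H^k)z)_o\ge\bar\alpha^k(1-6k\gamma)-o(1).$$
On the other hand, $\|\mathbf E(H)-\bar H\|_*\to0$ gives
$$(\mathbf E(H)^kz)_o=\bar\alpha^k(2\gamma-1)+o(1).$$
Letting $\gamma\to0$ gives the lower bound $2\bar\alpha^k$. The matching upper bound follows from $\|H\|_*\le\bar\alpha$. ∎

## 7 Opinion Dynamics in Directed Graphs

Section 4 already covers directed graphs, so only the lower bounds remain. We obtain them by orienting an undirected example at random.

Put $p^\circ=2p-p^2$. Given an undirected graph $G$, form $\vec G$ by treating its edges independently. An edge becomes both arcs with probability $p^2/p^\circ$, and it becomes each of the two single arcs with probability $p(1-p)/p^\circ$.

If an edge is present with probability $p^\circ$, its two arcs are independent Bernoulli variables of mean $p$. Any $k$ arcs involve at most $k$ edges. So this operation maps $\mathbb G_k(n,p^\circ)$ into $\mathbb D_k(n,p)$.

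*Proof of Theorems 3.1 and 3.4 for directed graphs.* Since $np\le np^\circ\le2np$, we may build the gadget of Section 6 for $p^\circ$. Let $\vec\psi(G)=\mathbf E(\psi(\vec G)\mid G)$. This function is invariant under symmetries and depends only on the component of the root.

Repeat the last step of the proof of Lemma 6.2 for the oriented graph. The probability that a given path is present with its forward orientation is multiplied by $(p/p^\circ)^k$. The bounds on the $k$ conditional expected out-degrees are each multiplied by $(1+o(1))p/p^\circ$. These factors cancel, so $\mathbf E(\vec\psi(\Gamma))\ge1-3k\gamma-o(1)$.

Apply Theorem 5.2 to $\vec\psi$ and orient the resulting graph. This gives a law in $\mathbb D_k(n,p)$ that satisfies (6.2). The rest of the proof in Section 6.3 is unchanged. ∎

## 8 Final Remarks

We have shown that, for $np\to\infty$ with $np=n^{o(1)}$, the mean-field approximation of [13] survives exactly when the amount of independence tends to infinity. With a fixed amount $k\ge 2$, the worst error converges to $\bar\alpha^k$. The approximation is restored at polynomial densities, and we have located this transition for $k\in\{2,4,6,10\}$.

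We have not determined the threshold for the other values of $k$. For even $k$, its location in terms of $np$ lies between $n^{4/(5k)}$ and $n^{1/k}$, and any smaller admissible exponent narrows this interval through Theorem 3.1. For odd $k$, the planting theorem requires $np\ll n^{1/k}$, while the approximation is guaranteed only for $np\gg n^{1/(k-1)}$. Closing that gap needs more than better graphs of large girth.

The behavior inside the critical window $np=\Theta(n^{1/k})$ is also open. So is the question of whether the worst-case distributions can be sampled from a short seed.

## References

[1] N. Alon and A. Nussboim. $k$-wise independent random graphs. In *FOCS* (2008). arXiv:0804.1268.

[2] P. Andreou and M. Olvera-Cravioto. Opinion dynamics on non-sparse networks with community structure. arXiv:2401.04598 (2024).

[3] D. Angluin and A. Gardiner. Finite common coverings of pairs of regular graphs. *Journal of Combinatorial Theory, Series B* 30 (1981), 184–187.

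[4] K. Avrachenkov, A. Kadavankandy, L. Ostroumova Prokhorenkova and A. Raigorodskii. PageRank in undirected random graphs. arXiv:1703.08057 (2017).

[5] M. Bayati, M. Lelarge and A. Montanari. Universality in polytope phase transitions and message passing algorithms. *Annals of Applied Probability* 25 (2015), 753–822.

[6] L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing* 38 (2009), 2220–2272.

[7] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics* 3 (1981), 1–8.

[8] I. Benjamini, O. Gurel-Gurevich and R. Peled. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261 (2012).

[9] C. T. Benson. Minimal regular graphs of girths eight and twelve. *Canadian Journal of Mathematics* 18 (1966), 1091–1094.

[10] D. Doron, J. Murtagh, S. Vadhan and D. Zuckerman. Spectral sparsification via bounded-independence sampling. arXiv:2002.11237 (2020).

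[11] N. E. Friedkin and E. C. Johnsen. Social influence networks and opinion change. *Advances in Group Processes* 16 (1999), 1–29.

[12] J. Ghaderi and R. Srikant. Opinion dynamics in social networks with stubborn agents: equilibrium and convergence rate. *Automatica* 50 (2014), 3209–3215.

[13] J. Gutiérrez-Ramírez, D. Salas and V. Verdugo. Mean-field concentration of opinion dynamics in random graphs. arXiv:2412.03207 (2024).

[14] S. Janson. Orthogonal decompositions and functional limit theorems for random graph statistics. *Memoirs of the American Mathematical Society* 111 (1994), no. 534.

[15] F. Lazebnik, V. A. Ustimenko and A. J. Woldar. A new series of dense graphs of high girth. *Bulletin of the American Mathematical Society* 32 (1995), 73–79.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. arXiv:1806.03569 (2018).

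[18] L. Wang, Y. Xing and K. H. Johansson. On final opinions of the Friedkin–Johnsen model over random graphs with partially stubborn community. arXiv:2409.05063 (2024).

[19] Y. Xing and K. H. Johansson. Concentration in gossip opinion dynamics over random graphs. *SIAM Journal on Control and Optimization* 62 (2024), 1521–1545.
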